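\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Last Iterates for Nonsmooth Monotone Variational Inequalities: A Cube-Root Lower Bound for Deterministic Methods and a Nearly Matching Primal Method}}
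\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For monotone variational inequalities with a bounded continuous operator, averaging $t$ iterates gives a gap of order $t^{-1/2}$. Yao et al.\ \cite{Yao2026} showed that the last iterate of a single-step primal method need not converge, and asked what happens for multi-step methods. We determine the best dimension-free exponent for deterministic methods when every point at which the operator is evaluated counts as an iterate. The exponent is $1/3$. For each $n\ge2$ and in sufficiently high dimension, every deterministic method has worst-case gap $\Omega((t\log t)^{-1/3})$ at some iteration $n<t\le n^2$. This holds for convex--concave saddle-point problems, even with unlimited memory and exact projections. The last iterate is therefore polynomially slower than the average, unlike in nonsmooth convex minimization and in Lipschitz variational inequalities. Conversely, we give a primal method, with one operator evaluation and one quadratic program per iteration, whose every iterate has gap $\mathcal O(t^{-1/3}\log^{4/3}t)$ and constraint violation $\mathcal O(t^{-2/3}\log^{2/3}t)$. It assumes a feasible starting point and smooth Lipschitz convex constraints with a linear error bound, for which Slater's condition suffices. It needs neither multiplier information nor a horizon. The same gap bound holds on any compact convex set if projections are available, and in root mean square for bounded unbiased stochastic oracles. For strongly monotone operators, we show that no deterministic method with safeguarded iterates has a dimension-free $\mathcal O(1/t)$ gap at every iterate.
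\end{abstract}

\noindent\textbf{Keywords.} Variational inequality; last-iterate convergence; lower bounds; primal methods; Halpern iteration; saddle-point problems.

\noindent\textbf{Mathematics Subject Classification.} 90C33, 65K15, 90C47, 68Q25.

\section{Introduction}\label{sec:intro}

Saddle-point problems, monotone games and traffic equilibria can all be written as a variational inequality: find $x^*\in\C$ with
\begin{equation}\label{eq:VI}
\ip{F(x^*)}{x-x^*}\ge0,\qquad\forall x\in\C.
\end{equation}
We consider a compact feasible set $\C=\{x\in\R^d\mid g_i(x)\le0,\ i\in[m]\}$ given by convex constraints. The operator $F$ is monotone, continuous and bounded. Nothing is assumed about its modulus of continuity, and in this sense the problem is \emph{nonsmooth}. The quality of a point is measured by its gap and its constraint violation,
\begin{equation}\label{eq:gap}
\Gap(x)=\max_{y\in\C}\ip{F(y)}{x-y},\qquad h(x)=\max\{0,g_1(x),\dots,g_m(x)\}.
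\end{equation}

In a repeated game or a running system, $F(x)$ is observed by putting the decision $x$ into effect. One then wants the evaluation points themselves to be good, and not only their average. Throughout this paper an \emph{iterate} is a point at which $F$ is evaluated, and extrapolation steps are included. Some such convention is needed, since otherwise an average could simply be declared the last iterate.

\paragraph{Historical context.} Averaged iterates have gap $\mathcal O(t^{-1/2})$ for bounded operators, which is optimal in high dimension \cite{NemirovskiYudin1983}, and $\mathcal O(1/t)$ for Lipschitz operators \cite{Nemirovski2004}. In two neighbouring settings, giving up averaging costs nothing. For nonsmooth convex minimization, Nesterov and Shikhman \cite{NesterovShikhman2015} obtain the rate $t^{-1/2}$ at every evaluation point, and plain subgradient descent loses only a logarithmic factor \cite{ShamirZhang2013,KornowskiShamir2026}. For Lipschitz operators, the last iterate of the extragradient method is slower than its average \cite{Golowich2020}, but anchoring restores the rate $1/t$ \cite{Diakonikolas2020,YoonRyu2021,CaiOikonomouZheng2024}.

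\paragraph{Last iterates with nonsmooth or noisy feedback.} Iterative regularization gives convergent iterates without Lipschitz continuity \cite{BakushinskiiPolyak1974,Bruck1974}. An anchor of weight $\mu$ causes a bias of order $\mu$ and leaves a fluctuation of order $1/(\mu\sqrt t)$, and balancing the two suggests the rate $t^{-1/4}$. Anytime last-iterate guarantees for stochastic problems are studied by Kim and Alacaoglu \cite{KimAlacaoglu2026}. The result closest in spirit to ours is that of Fiegel et al.\ \cite{Fiegel2025}, who separate last iterates from averages for uncoupled learning in matrix games with bandit feedback. Their obstruction is statistical. We know of no earlier separation that holds for an exact oracle and arbitrary deterministic update rules.

\paragraph{Primal methods.} For functional constraints, the methods of \cite{Boob2023,Wu2026} avoid projections onto $\C$, and their guarantees concern averaged points. Zhang, He and Muehlebach \cite{Zhang2025}, building on \cite{MuehlebachJordan2022}, replace the projection by a quadratic program (QP) over the violated constraints. Their method needs no multiplier information. Its average has gap $\mathcal O(t^{-1/2})$, and $\mathcal O(1/t)$ if $F$ is strongly monotone. Yao, Jolaoso, Shehu and Yao \cite{Yao2026} take up the last iterate of such methods. They show on a rotation example that single-step updates fail, state an $\mathcal O(1/t)$ bound on the squared distance in the strongly monotone case, and ask whether the failure extends to multi-step methods. Table~\ref{tab:comparison} places our answer among the known rates.

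\begin{table}[htbp]
\centering
\small
\caption{Dimension-free gap rates of deterministic methods after $t$ operator evaluations.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Operator} & \textbf{Averaged iterate} & \textbf{Every iterate}\\
\midrule
Bounded gradient of a convex function & $t^{-1/2}$ & $t^{-1/2}$ \cite{NesterovShikhman2015}\\
Lipschitz and monotone & $t^{-1}$ & $t^{-1}$ \cite{YoonRyu2021,CaiOikonomouZheng2024}\\
Bounded and monotone & $t^{-1/2}$ & $t^{-1/3}$, tight up to logarithms (this paper)\\
Bounded and strongly monotone & $t^{-1}$ & exponent at most $5/6$ (this paper)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} Multi-step methods do converge, but every deterministic one pays a polynomial price. Let $r_t$ be the worst-case gap of the $t$-th iterate of a deterministic method, over saddle-point operators of norm at most one on the unit ball. For $n<T$ and dimension at least $4T$, we prove (Theorem~\ref{thm:lower}) that
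\[
r_T<\frac1{8\sqrt n}\qquad\Longrightarrow\qquad\sum_{t=n+1}^Tr_t^3\ge\frac1{1600}.
\]
This excludes every rate $o((t\log t)^{-1/3})$. The proof rests on a speed limit: a method that keeps its gap below $r$ can advance along a certain direction by only $\mathcal O(r^3)$ per evaluation on average, even after it has learned that direction.

We match the exponent with a primal method that uses the QP of \cite{Zhang2025} and stores one extra vector (Theorem~\ref{thm:upper}). The constant in its gap bound depends on a linear error bound for the constraints, which the method need not know. The main tool is a stability estimate for Halpern's iteration that tolerates resolvent errors of the same order, up to a logarithm, as the residual being bounded. We also derive a lower bound for strongly monotone operators and extend the upper bound to bounded stochastic oracles.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:upper} analyzes the method, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:stochastic} treats stochastic oracles. Section~\ref{sec:conclusion} lists what remains open.

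\section{Preliminaries}\label{sec:prelim}

The norm is Euclidean, $B$ is the closed unit ball, $s_+=\max\{s,0\}$, and $N_\C$ is the normal cone of $\C$. An operator is $\mu$-strongly monotone if $\ip{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\mu=0$.

\begin{assumption}\label{ass:F}
The operator $F:\R^d\to\R^d$ is monotone and continuous, and $\|F\|\le1$ on $B$. The set $\C$ is closed and convex, and $0\in\C\subseteq B$.
\end{assumption}

This is a normalization. Suppose that $\C$ lies within distance $D$ of a known feasible point, and that $\|F\|\le L_F$ on that ball. Translating and rescaling gives Assumption~\ref{ass:F}, and all gaps below are then multiplied by $L_FD$.

\begin{assumption}\label{ass:g}
Each $g_i$ is convex and $L_g$-Lipschitz and has an $\ell_g$-Lipschitz gradient. There is $\kappa\ge0$ such that $\dist(x,\C)\le\kappa h(x)$ for all $x\in B$.
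\end{assumption}

If some point $\tilde x$ satisfies $g_i(\tilde x)\le-\sigma<0$ for all $i$, then $\kappa=2/\sigma$ works, because $x+\frac{h(x)}{h(x)+\sigma}(\tilde x-x)$ is feasible. We write $H=\max\{4L_g,8\ell_g\}$.

\begin{definition}\label{def:method}
A \emph{deterministic method} is a sequence of maps $\mathcal A_t$. Its iterates are
\[
x_t=\mathcal A_t\bigl(F(x_1),\dots,F(x_{t-1})\bigr)\in\R^d,\qquad t\ge1.
\]
The maps may depend in any way on $\C$, on the functions $g_i$ and on a horizon.
\end{definition}

The definition covers deterministic projection methods, primal-dual methods, multi-step primal QP methods and cutting-plane methods.

\paragraph{The velocity polytope.} Following \cite{MuehlebachJordan2022,Zhang2025}, with their parameter $\alpha$ set to one, let
\[
\mathcal V(x)=\{v\in\R^d\mid g_i(x)+\ip{\nabla g_i(x)}{v}\le0\text{ for all $i$ with }g_i(x)\ge0\}.
\]
The next lemma is essentially contained in \cite{Zhang2025}.

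\begin{lemma}[One primal step]\label{lem:step}
Let Assumptions~\ref{ass:F} and \ref{ass:g} hold. Let $x\in B$, $\|f\|\le3$ and $\eta\in(0,1]$. Put $v=\proj_{\mathcal V(x)}(-f)$ and $x^+=\proj_B(x+\eta v)$. Then
\begin{align}
\|x^+-y\|^2&\le\|x-y\|^2-2\eta\ip{f}{x-y}+16\eta^2,\qquad\forall y\in\C,\label{eq:fejer}\\
(h(x^+)-H\eta)_+&\le(1-\eta)(h(x)-H\eta)_+.\label{eq:viol}
\end{align}
\end{lemma}

\begin{proof}
By convexity, $y-x\in\mathcal V(x)$ for every $y\in\C$. In particular $-x\in\mathcal V(x)$, so $\|\proj_{\mathcal V(x)}(0)\|\le1$. Projections are nonexpansive, and hence $\|v\|\le4$. If $g_i(x)\ge0$ and $y\in\C$, then $\ip{\nabla g_i(x)}{y-x}\le0$. Therefore $v+y-x\in\mathcal V(x)$, and optimality of $v$ gives $\ip{v+f}{y-x}\ge0$. Expanding $\|x+\eta v-y\|^2$ and using $y\in B$ proves \eqref{eq:fejer}.

If $g_i(x)\ge0$, then $g_i(x+\eta v)\le(1-\eta)g_i(x)+8\ell_g\eta^2$. Otherwise $g_i(x+\eta v)\le4L_g\eta$. Thus
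\[
h(x+\eta v)\le\max\{H\eta,\ (1-\eta)h(x)+H\eta^2\}.
\]
Projection onto $B$ moves a point toward the origin. Since $h$ is convex and $h(0)=0$, this does not increase $h$, and \eqref{eq:viol} follows.
\end{proof}

\paragraph{The resolvent.} For $b\in\R^d$, let $Jb$ be the unique point $y\in\C$ with $b-y\in F(y)+N_\C(y)$. The map $J$ is well defined and nonexpansive \cite{Rockafellar1976,BauschkeCombettes2017}. We call $Qb=b-Jb$ the residual at $b$. For $y\in\C$, monotonicity gives
\[
\ip{F(y)}{Jb-y}\le\ip{F(Jb)}{Jb-y}\le\ip{Qb}{Jb-y}\le2\|Qb\|.
\]
Since $\|F(y)\|\le1$, it follows that
\begin{equation}\label{eq:gapres}
\Gap(x)\le2\|Qb\|+\|x-Jb\|,\qquad\forall x,b\in\R^d.
\end{equation}
The maps $J$ and $Q$ appear only in the analysis.

\section{Monotone Operators: A Cube-Root Rate at Every Iterate}\label{sec:upper}

The method runs Halpern's iteration \cite{Halpern1967} on an approximate resolvent, a scheme used for Lipschitz operators in \cite{Diakonikolas2020}. We spend about $k^2$ evaluations on the $k$-th resolvent, which locates it only to within order $1/k$. Such errors are too large for an analysis by the triangle inequality. However, the computed point satisfies a weak form of firm nonexpansiveness, with an additive error of order $1/k^2$ against \emph{every} comparison point. We first show that this is enough.

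The estimate for the exact iteration in the proof is that of Sabach and Shtern \cite{SabachShtern2017}. Restarting the comparison ever closer to the final index is in the spirit of Shamir and Zhang \cite{ShamirZhang2013}, and the additive error is akin to those in \cite{SolodovSvaiter1999}.

\begin{lemma}[Halpern iteration with additive errors]\label{lem:halpern}
Let Assumption~\ref{ass:F} hold and let $Z\ge16$. Let $z_0=0$ and $z_{k+1}=\frac k{k+2}\hat x_k$, where $\hat x_k\in B$ satisfies
\begin{equation}\label{eq:firm}
\|\hat x_k-Jb\|^2+\frac14\|Qz_k-Qb\|^2\le\|z_k-b\|^2+\frac{2Z}{(k+2)^2},\qquad\forall b\in B.
\end{equation}
Then $\|Qz_k\|\le15\sqrt Z\,(1+\log_2k)/k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Define the exact update and its excess step length by
\[
S_kb=\frac k{k+2}Jb,\qquad E_k(b)=\Bigl(\|b-S_kb\|-\frac2{k+2}\Bigr)_+.
\]
Note that $S_kb\in B$ and $E_0(z_0)=0$.

\paragraph{Exact trajectories.} Let $b'=S_kb$. Since $J$ is nonexpansive and $\|Jb\|\le1$,
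\[
\|b'-S_{k+1}b'\|\le\frac{k+1}{k+3}\|b-b'\|+\frac2{(k+2)(k+3)}\le E_k(b)+\frac2{k+3}.
\]
Hence
\begin{equation}\label{eq:exact}
E_{k+1}(S_kb)\le E_k(b).
\end{equation}

\paragraph{Comparison on an interval.} Fix $0\le j<k$. Start an exact trajectory at $b_j=z_j$, so that $b_{i+1}=S_ib_i$ for $i\ge j$. Put $\delta_i=\|z_i-b_i\|^2$ and $\omega_i=\|Qz_i-Qb_i\|^2$. By \eqref{eq:firm},
\[
(i+1)^2\delta_{i+1}\le i^2\|\hat x_i-Jb_i\|^2\le i^2\delta_i-\tfrac14i^2\omega_i+2Z.
\]
Since $\delta_j=0$, summation gives
\[
i^2\delta_i\le2Zi,\qquad\sum_{i=j}^ki^2\omega_i\le8Z(k-j+1).
\]
The interval $[(j+k)/2,k]$ contains at least $(k-j+1)/2$ integers. One of them, which we call $i$, therefore satisfies $i^2\omega_i\le16Z$. It also satisfies $i>j$ and $i\ge k/2$. Because $b-S_ib=\frac i{i+2}Qb+\frac2{i+2}b$, we get from \eqref{eq:exact} that
\begin{equation}\label{eq:chain}
E_i(z_i)\le E_i(b_i)+\sqrt{\omega_i}+\frac{2\sqrt{\delta_i}}{i+2}
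\le E_j(z_j)+\frac{(4+2\sqrt2)\sqrt Z}{i}
\le E_j(z_j)+\frac{14\sqrt Z}k.
\end{equation}

\paragraph{Halving.} Begin with $j=0$ and repeatedly replace $j$ by the index $i$ just found. Each replacement at least halves $k-j$, so we reach $k$ after at most $1+\log_2k$ replacements. Thus $E_k(z_k)\le14\sqrt Z(1+\log_2k)/k$. Finally,
\[
\|Qz_k\|\le\|z_k-S_kz_k\|+\frac2{k+2}\le E_k(z_k)+\frac4{k+2},
\]
and $4\le\sqrt Z$.
\end{proof}

\begin{algorithm}[H]
\caption{Primal Method with a Moving Anchor}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $x_1=0$, $z_0=0$ and $t=1$
\For{epoch $k=0,1,2,\dots$}
\State Set $\eta_k=(k+2)^{-2}$ and $N_k=\lceil\eta_k^{-1}\ln(1/\eta_k)\rceil$
\For{$N_k$ iterations}
\State $f_t=F(x_t)+x_t-z_k$
\State $v_t=\argmin_{v\in\mathcal V(x_t)}\frac12\|v+f_t\|^2$
\State $x_{t+1}=\proj_B(x_t+\eta_kv_t)$, and increase $t$ by one
\EndFor
\State $\hat x_k=x_t$ and $z_{k+1}=\frac k{k+2}\hat x_k$
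\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Rate at every iterate]\label{thm:upper}
There is an absolute constant $c$ such that, under Assumptions~\ref{ass:F} and \ref{ass:g}, Algorithm~\ref{alg:main} satisfies, for all $t\ge1$,
\begin{align}
\Gap(x_t)&\le c\sqrt{1+\kappa H}\;\frac{\ln^{4/3}(t+1)}{t^{1/3}},\label{eq:upgap}\\
h(x_t)&\le8H\Bigl(\frac{\ln(t+1)}t\Bigr)^{2/3}.\label{eq:upviol}
\end{align}
If the update is replaced by $x_{t+1}=\proj_\C(x_t-\eta_kf_t)$, then Assumption~\ref{ass:g} is not needed, all iterates are feasible, and \eqref{eq:upgap} holds with $\kappa H$ replaced by $0$.
\end{theorem}

\begin{proof}
All points $x_t$ and $z_k$ lie in $B$, so $\|f_t\|\le3$ and Lemma~\ref{lem:step} applies. The choice of $N_k$ gives $(1-\eta_k)^{N_k}\le\eta_k\le1/4$. If iteration $t$ belongs to epoch $k$, then $k+1\le t\le(k+1)N_k\le2(k+2)^3\ln(k+2)$. Consequently
\begin{equation}\label{eq:tk}
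k+2\ge\Bigl(\frac t{2\ln(t+1)}\Bigr)^{1/3}.
\end{equation}

\paragraph{Feasibility.} We claim that $h(x_t)\le5H\eta_k$ throughout epoch $k$. This holds at $x_1=0$. Suppose that it holds at the start of epoch $k$. By \eqref{eq:viol}, it then holds during the whole epoch, and
\[
h(\hat x_k)\le H\eta_k+\eta_k\cdot4H\eta_k\le2H\eta_k\le5H\eta_{k+1},
\]
because $\eta_k/\eta_{k+1}\le9/4$. The claim follows by induction, and \eqref{eq:tk} turns it into \eqref{eq:upviol}.

\paragraph{One epoch.} Put $Z=20+30\kappa H$. We verify \eqref{eq:firm}. Fix $k$ and $b\in B$, and write $\eta=\eta_k$, $z=z_k$ and $y=Jb$. The vector $\nu=b-y-F(y)$ lies in $N_\C(y)$ and has norm at most $3$. For $t$ in epoch $k$ we therefore have
\[
\ip{\nu}{x_t-y}\le3\dist(x_t,\C)\le15\kappa H\eta.
\]
By monotonicity,
\begin{align*}
2\ip{f_t}{x_t-y}&\ge2\ip{F(y)+x_t-z}{x_t-y}\\
&\ge2\|x_t-y\|^2-2\ip{z-b}{x_t-y}-30\kappa H\eta\\
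&=\|x_t-y\|^2+\|x_t-y-z+b\|^2-\|z-b\|^2-30\kappa H\eta.
\end{align*}
Substituting this in \eqref{eq:fejer} gives
\begin{equation}\label{eq:inner}
\|x_{t+1}-y\|^2+\eta\|x_t-y-z+b\|^2\le(1-\eta)\|x_t-y\|^2+\eta\|z-b\|^2+(Z-4)\eta^2.
\end{equation}
Let $t'$ be the last iteration of the epoch and put $\pi_t=\eta(1-\eta)^{t'-t}$. Over the epoch these weights sum to a number in $[3/4,1]$. We unroll \eqref{eq:inner}. The initial term contributes at most $4(1-\eta)^{N_k}\le4\eta$, so
\begin{equation}\label{eq:unrolled}
\|\hat x_k-Jb\|^2+\sum_t\pi_t\|x_t-Jb-z+b\|^2\le\|z-b\|^2+Z\eta.
\end{equation}
The choice $b=z$ shows that $\sum_t\pi_t\|x_t-Jz\|^2\le Z\eta$. For general $b$ we have
\[
Qz-Qb=(x_t-Jz)-(x_t-Jb-z+b).
\]
Squaring and summing with the weights $\pi_t$ yields
\[
\tfrac34\|Qz-Qb\|^2\le2Z\eta+2\sum_t\pi_t\|x_t-Jb-z+b\|^2.
\]
Together with \eqref{eq:unrolled}, this proves \eqref{eq:firm}.

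\paragraph{Optimality.} Let $k\ge1$ and put $\Lambda_k=\sqrt Z(1+\log_2k)/k$. Lemma~\ref{lem:halpern} gives $\|Qz_k\|\le15\Lambda_k$. Epoch $k$ starts at $\hat x_{k-1}$, and $\|\hat x_{k-1}-z_k\|\le2/(k+1)$. By \eqref{eq:inner} with $b=z_k$, every iterate of the epoch satisfies
\[
\|x_t-Jz_k\|^2\le\|\hat x_{k-1}-Jz_k\|^2+Z\eta_k.
\]
Hence
\[
\|x_t-Jz_k\|\le\|Qz_k\|+\frac2{k+1}+\frac{\sqrt Z}{k+2}\le17\Lambda_k.
\]
Now \eqref{eq:gapres} gives $\Gap(x_t)\le47\Lambda_k$, and \eqref{eq:upgap} follows from \eqref{eq:tk} and $k\le t$. Epoch $0$ has six iterations, and for these the trivial bound $\Gap(x_t)\le2$ suffices.

For the projected update, \eqref{eq:fejer} follows from nonexpansiveness of $\proj_\C$, and $\dist(x_t,\C)=0$. The same proof then applies with $Z=20$.
\end{proof}

\begin{remark}\label{rem:duality}
Suppose that $\C=\C_1\times\C_2$ and $F=(\nabla_\xi\Phi,-\nabla_\zeta\Phi)$ for a convex--concave function $\Phi(\xi,\zeta)$, with $\|F\|\le1$ everywhere. The duality gap $\max_{\zeta'\in\C_2}\Phi(\xi,\zeta')-\min_{\xi'\in\C_1}\Phi(\xi',\zeta)$ is then $\sqrt2$-Lipschitz and is at most $2\|Qb\|$ at $Jb$. So it also satisfies \eqref{eq:upgap}, with a larger constant. It is never smaller than $\Gap$, so Theorem~\ref{thm:lower} below applies to it as well.
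\end{remark}

\section{Lower Complexity Bounds for the Last Iterate}\label{sec:lower}

Write $x=(\xi,\zeta)\in\R^{d_1}\times\R^{d_2}$. Let $\mathcal F$ be the class of continuous operators $F=(\nabla_\xi\Phi,-\nabla_\zeta\Phi)$ with $\|F\|\le1$ everywhere, where $\Phi$ is convex in $\xi$ and concave in $\zeta$. Every such operator is monotone.

\subsection{Monotone operators}

We start from the resisting oracle of Nemirovski and Yudin \cite{NemirovskiYudin1983}, used once for each player. It hides a direction $e$ of weak descent for $n$ rounds. The new ingredient is a bound on how fast the method can move along $e$ afterwards.

Let $a_s$ be the component of the $s$-th iterate along $e$. As long as $\sum_s(a_s-b)_+^2$ is small, all past answers are consistent with a second instance that has a steep wall across $e$ at level $b$. A method with gap at most $r$ must stay within about $r$ of the lowest possible wall. It thus needs about $r^{-2}$ evaluations to push that wall forward by $r$.

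All instances are obtained from the following lemma.

\begin{lemma}[Operators from matrix games]\label{lem:game}
Let $u_j\in\R^{d_1}$ and $w_i\in\R^{d_2}$ be finitely many vectors of norm at most one, let $A_{ij}\in\R$, and put
\[
M_{ij}(x)=A_{ij}+\ip{u_j}{\xi}+\ip{w_i}{\zeta}.
\]
Call $(i,j)$ \emph{strict at $x$} if $M_{ij'}(x)<M_{ij}(x)<M_{i'j}(x)$ for all $j'\ne j$ and $i'\ne i$. For every finite set $X$ there is $F\in\mathcal F$ such that $F(x)=\frac12(u_j,-w_i)$ whenever $x\in X$ and $(i,j)$ is strict at $x$.
\end{lemma}

\begin{proof}
For $\gamma>0$ define
\[
2\Phi(x)=\max_p\min_q\Bigl\{\sum_{i,j}q_ip_jA_{ij}+\sum_jp_j\ip{u_j}{\xi}+\sum_iq_i\ip{w_i}{\zeta}-\frac\gamma2\|p\|^2+\frac\gamma2\|q\|^2\Bigr\},
\]
where $p$ and $q$ range over probability vectors. As a maximum of functions affine in $\xi$, the function $\Phi$ is convex in $\xi$. Exchanging the maximum and the minimum shows that it is concave in $\zeta$.

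The saddle point $(p,q)$ solves a $\gamma$-strongly monotone variational inequality in which $x$ enters through an additive linear term. It is therefore unique and Lipschitz in $x$. By Danskin's theorem,
\[
F(x)=\frac12\Bigl(\sum_jp_ju_j,\ -\sum_iq_iw_i\Bigr),
\]
so $F\in\mathcal F$. If $(i,j)$ is strict at $x$ with all margins at least $\gamma$, then the point masses at $j$ and $i$ satisfy the optimality conditions for $p$ and $q$. Since $X$ is finite, one $\gamma$ works for all of its points.
\end{proof}

\begin{theorem}[Cubic lower bound]\label{thm:lower}
Let $1\le n<T$ and $d_1,d_2\ge2T$, and let $\C$ be a compact convex set containing $B$. For a deterministic method, put $r_t=\sup_{F\in\mathcal F}\Gap(x_t)$. Then
\[
\sum_{t=n+1}^Tr_t^3\ge\frac1{1600}\qquad\text{or}\qquad r_T\ge\frac1{8\sqrt n}.
\]
\end{theorem}

\begin{proof}
We have $r_t\ge0$ because $0\in\mathcal F$. Suppose that the first alternative fails. Put $\rho=n^{-1/2}$. Choose $0<\theta\le1/(8\sqrt T)$ so small that the numbers $\varepsilon_t=2r_t+\theta$ satisfy
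\begin{equation}\label{eq:budget}
\sum_{t=n+1}^T\varepsilon_t^3\le\frac1{200}.
\end{equation}
In particular, $\varepsilon_t<1/5$ for $n<t\le T$.

\paragraph{Oracle definition.} The oracle uses offsets $0<\theta_1<\dots<\theta_T<\theta$, specified below. In round $t\le T$ it receives $x_t=(\xi_t,\zeta_t)$ and chooses vectors by some fixed rule, as follows.
\begin{itemize}
\item It chooses a unit vector $w_t$ orthogonal to $\zeta_1,\dots,\zeta_t$ and $w_1,\dots,w_{t-1}$.
\item If $t\le n$, it chooses a unit vector $u_t$ orthogonal to $\xi_1,\dots,\xi_t$ and $u_1,\dots,u_{t-1}$.
\item If $t=n+1$, it chooses a unit vector $e$ orthogonal to $\xi_1,\dots,\xi_n$ and $u_1,\dots,u_n$, and sets $u_{n+1}=-\rho e$.
\end{itemize}
The dimensions allow these choices. The oracle answers $\frac12(u_{j_t},-w_{i_t})$, where
\begin{equation}\label{eq:answers}
j_t=\argmax_{j\le\min\{t,n+1\}}\bigl(\ip{u_j}{\xi_t}-\theta_j\bigr),\qquad
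i_t=\argmin_{i\le t}\bigl(\ip{w_i}{\zeta_t}+\theta_i\bigr).
\end{equation}

The offsets can be chosen so that \eqref{eq:answers} has no ties. Indeed, a list of earlier index pairs determines $x_t$ and all vectors chosen so far, without reference to the offsets. There are finitely many lists, and for each of them a given tie confines $(\theta_1,\dots,\theta_T)$ to a hyperplane. We choose the offsets outside all of these hyperplanes.

Consider the \emph{base game}
\[
M_{ij}(x)=\ip{u_j}{\xi}-\theta_j+\ip{w_i}{\zeta}+\theta_i,\qquad i\in[T],\quad j\in[n+1].
\]
The pair $(i_s,j_s)$ is strict at $x_s$ for every $s\le T$. For the indices compared in \eqref{eq:answers}, this holds because there are no ties. A row $i>s$ is strictly worse than row $s$, since $\ip{w_i}{\zeta_s}=\ip{w_s}{\zeta_s}=0$ and $\theta_i>\theta_s$. If $s\le n$, a column $j>s$ is strictly worse than column $s$ for the same reason.

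Put $a_s=\ip{e}{\xi_s}$, so that $a_s=0$ for $s\le n$, and define
\[
b_t=\min\Bigl\{b\ge0\ \Big|\ \sum_{s<t}(a_s-b)_+^2\le\frac1{16}\Bigr\}.
\]

\paragraph{The hidden wall.} We claim that, for $n<t\le T$,
\begin{equation}\label{eq:wall}
b_t\le\frac1{20}\qquad\Longrightarrow\qquad a_t\le b_t+\varepsilon_t.
\end{equation}
Write $b=b_t$. For $i\le t$, let $\delta_i$ be the largest value of $(a_s-b)_+$ over the rounds $s<t$ with $i_s=i$, and let $\delta_i=0$ if there is no such round. Then $\sum_i\delta_i^2\le1/16$. Also $\delta_t=0$, because $i_s\le s$.

Keep the rows $1,\dots,t$ of the base game, and add a column $0$ with $u_0=e$ and
\[
M_{i0}(x)=\ip{e}{\xi}-\lambda_i+\ip{w_i}{\zeta}+\theta_i,\qquad\lambda_i=(1+\rho)(b+\delta_i)+\theta.
\]
For $s<t$ we have $\lambda_{i_s}\ge(1+\rho)a_s+\theta$. Therefore
\[
a_s-\lambda_{i_s}\le-\rho a_s-\theta<\ip{u_{n+1}}{\xi_s}-\theta_{n+1}\le\ip{u_{j_s}}{\xi_s}-\theta_{j_s}.
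\]
Thus $(i_s,j_s)$ is still strict at $x_s$.

Next define $y=(\xi',\zeta')$ by
\[
\xi'=(b+\theta)\Bigl(e-\rho\sum_{j\le n}u_j\Bigr),\qquad
\zeta'=\sum_{i<t}\bigl((1+\rho)\delta_i+\theta\bigr)w_i,
\]
where both sums start at index $1$. We have $\|\xi'\|=\sqrt2(b+\theta)\le1/4$ and $\|\zeta'\|\le1/2+\theta\sqrt T\le5/8$, so $y\in B$. Direct substitution gives
\begin{align*}
M_{t0}(y)&=-\rho b+\theta_t,\\
M_{i0}(y)&=-\rho b+\theta+\theta_i&&(i<t),\\
M_{tj}(y)&=-\rho(b+\theta)-\theta_j+\theta_t&&(1\le j\le n+1).
\end{align*}
Hence $(t,0)$ is strict at $y$.

By Lemma~\ref{lem:game}, some $F\in\mathcal F$ reproduces the answers at $x_1,\dots,x_{t-1}$ and satisfies $F(y)=\frac12(e,-w_t)$. On this operator the method's $t$-th iterate is $x_t$. Since $w_t$ is orthogonal to both $\zeta_t$ and $\zeta'$,
\[
2r_t\ge2\ip{F(y)}{x_t-y}=a_t-b-\theta.
\]
This proves \eqref{eq:wall}.

\paragraph{The speed limit.} We show by induction that $b_t\le1/20$ and $a_t\le b_t+\varepsilon_t$ for $n<t\le T$. Assume both statements for all $s$ with $n<s<t$. Let $0\le b<b_t$, and let $\tau\le t$ be the first index with $b_\tau>b$. Then $\sum_{s<\tau}(a_s-b)_+^2>1/16$, and $b_s\le b$ for every $s<\tau$. The rounds $s\le n$ contribute nothing to this sum. Hence
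\[
\frac1{16}<\sum_{n<s<t}\mathbf 1\{b\ge b_s\}\,(b_s+\varepsilon_s-b)_+^2.
\]
Integrating over $b\in[0,b_t)$ and using \eqref{eq:budget}, we obtain
\[
\frac{b_t}{16}\le\sum_{n<s<t}\frac{\varepsilon_s^3}3\le\frac1{600}.
\]
Thus $b_t\le1/20$, and \eqref{eq:wall} completes the induction. In particular, $a_T<1/20+1/5=1/4$.

\paragraph{Gap lower bound.} Return to the base game, and now define $y=(\xi',\zeta')$ by
\[
\xi'=\frac e2-\Bigl(\frac\rho2+\theta\Bigr)\sum_{j=1}^nu_j,\qquad\zeta'=\theta\sum_{i=1}^{T-1}w_i.
\]
Then $\|y\|^2\le1/4+(5/8)^2+1/64<1$. The pair $(T,n+1)$ is strict at $y$, because $\theta$ exceeds every offset. By Lemma~\ref{lem:game}, some $F\in\mathcal F$ reproduces all answers and satisfies $F(y)=\frac12(-\rho e,-w_T)$. For this operator,
\[
2r_T\ge2\ip{F(y)}{x_T-y}=\rho\Bigl(\frac12-a_T\Bigr)>\frac\rho4.
\]
This is the second alternative.
\end{proof}

\begin{corollary}[The exponent $1/3$ is optimal]\label{cor:third}
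Let $n\ge2$ and $d_1,d_2\ge2n^2$, and let $\C$ be a compact convex set containing $B$. For every deterministic method there are $F\in\mathcal F$ and $t\in(n,n^2]$ such that
\[
\Gap(x_t)>\frac1{11\,(t\ln t)^{1/3}}.
\]
\end{corollary}

\begin{proof}
Suppose not, and take $T=n^2$. Then
\[
\sum_{t=n+1}^Tr_t^3\le\frac1{1331}\int_n^{n^2}\frac{ds}{s\ln s}=\frac{\ln2}{1331}<\frac1{1600},
\qquad r_T\le\frac1{11\,n^{2/3}}<\frac1{8\sqrt n}.
\]
This contradicts Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The choice $\C=B$ satisfies Assumptions~\ref{ass:F} and \ref{ass:g}, with $g(x)=\sqrt{1+\|x\|^2}-\sqrt2$ and constants independent of the dimension. Corollary~\ref{cor:third} and Theorem~\ref{thm:upper} therefore differ by a factor of order $\ln^{5/3}t$. Taking $\C$ to be a product of two unit balls gives the lower bound for zero-sum games with separate strategy sets.
\end{remark}

\begin{remark}
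The wall depends on the earlier iterates, and this is where determinism is used. The oracle returns only $F$, and not the value of $\Phi$. The theorem is consistent with the rate $t^{-1/2}$ for averages: a method may reach that rate at selected times by visiting points with a large gap in between.
\end{remark}

\subsection{Strongly monotone operators}

For strongly monotone operators, the averaged iterate has gap $\mathcal O(1/t)$ \cite{Zhang2025}. Rescaling the hard instances shows that this rate cannot hold at every iterate. We allow infeasible iterates within the safeguard ball $2B$.

\begin{corollary}\label{cor:strong}
Let $\beta>5/6$, $K>0$ and $\C=B$. In sufficiently high dimension, no deterministic method with iterates in $2B$ guarantees $\Gap(x_t)\le Kt^{-\beta}$ for all $t\ge1$ and all continuous $1$-strongly monotone operators bounded by $4$ on $2B$.
\end{corollary}

\begin{proof}
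We may assume that $K\ge1$ and $\beta\le1$. For a large integer $n$, put $\gamma=1/(96\sqrt n)$ and $T=\lceil(4000Kn)^{1/\beta}\rceil$, and take $d_1,d_2\ge2T$. Let
\[
\chi(x)=\min\{1,(\|x\|-1)_+\}\,\frac{x}{\|x\|},\qquad\chi(0)=0.
\]
This map is the gradient of a convex function and vanishes on $B$. For $F\in\mathcal F$ define
\[
G(x)=F(x/\gamma)+\chi(x/\gamma)+x.
\]
Then $G$ is continuous, $1$-strongly monotone and bounded by $4$ on $2B$. Suppose that a method with the stated guarantee exists, and run it on $G$. The points $x_t/\gamma$ are then the iterates of a deterministic method for $F$.

Write $\epsilon=Kt^{-\beta}$. If $\|x\|\ge2\gamma$, then $\ip{G(x)}{x}\ge\|x\|^2$. So if $\|x_t\|\ge4\gamma$, testing the gap at $x_t/2\in B$ gives $\epsilon\ge\|x_t\|^2/4$. In all cases, $\|x_t\|\le4\gamma+2\sqrt\epsilon$. For $y\in B$, testing the gap at $\gamma y$ now gives
\[
\ip{F(y)}{x_t/\gamma-y}\le\frac\epsilon\gamma+\|x_t\|+\gamma\le\frac{2\epsilon}\gamma+6\gamma.
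\]
The induced method therefore has $r_t\le2K/(\gamma t^\beta)+6\gamma$. Our choices of $\gamma$ and $T$ imply $r_T<1/(8\sqrt n)$, while
\[
\sum_{t=n+1}^Tr_t^3=\mathcal O\bigl(n^{5/2-3\beta}+n^{1/\beta-3/2}\bigr)\longrightarrow0.
\]
For large $n$ this contradicts Theorem~\ref{thm:lower}.
\end{proof}

\section{Stochastic Extensions}\label{sec:stochastic}

Suppose that iteration $t$ receives a random vector $\tilde F_t$ in place of $F(x_t)$. We assume that its conditional mean given the past is $F(x_t)$, and that $\|\tilde F_t\|\le1$ almost surely. No batching or change of parameters is needed.

\begin{theorem}\label{thm:stochastic}
Under Assumptions~\ref{ass:F} and \ref{ass:g}, Algorithm~\ref{alg:main} with $f_t=\tilde F_t+x_t-z_k$ satisfies \eqref{eq:upviol} almost surely, and
\[
\bigl(\E[\Gap(x_t)_+^2]\bigr)^{1/2}\le c\sqrt{1+\kappa H}\;\frac{\ln^{4/3}(t+1)}{t^{1/3}},\qquad\forall t\ge1.
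\]
For the projected update, the gap bound holds under Assumption~\ref{ass:F} alone, with $\kappa H$ replaced by $0$.
\end{theorem}

\begin{proof}
We still have $\|f_t\|\le3$, so Lemma~\ref{lem:step} and the feasibility argument hold almost surely. Let $b\in B$ be determined by the history at the start of epoch $k$. For $t$ in that epoch, the conditional mean of $\ip{f_t}{x_t-Jb}$ given the past equals its value under the exact oracle. Hence \eqref{eq:inner}, \eqref{eq:unrolled} and \eqref{eq:firm} hold in expectation for every such $b$.

In the proof of Lemma~\ref{lem:halpern}, the comparison point $b_i$ is a function of $z_j$ with $j\le i$, so it is of this kind. Redefine
\[
\delta_i=\E\|z_i-b_i\|^2,\qquad\omega_i=\E\|Qz_i-Qb_i\|^2.
\]
These numbers obey the same recursion, so the index $i$ selected there is not random. Inequality \eqref{eq:exact} holds on every sample path. By Minkowski's inequality, \eqref{eq:chain} holds for the $L^2$ norms of $E_i(z_i)$ and $E_j(z_j)$. Thus $\|Qz_k\|$ has $L^2$ norm at most $15\Lambda_k$. The optimality step in the proof of Theorem~\ref{thm:upper}, again with Minkowski's inequality, bounds the $L^2$ norm of $\|x_t-Jz_k\|$ by $17\Lambda_k$. The result follows from \eqref{eq:gapres} and \eqref{eq:tk}.
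\end{proof}

\section{Conclusion}\label{sec:conclusion}

For bounded monotone operators, the best dimension-free gap that a deterministic method can guarantee at all of its evaluation points is $t^{-1/3}$, up to logarithmic factors. This answers the question of \cite{Yao2026} on multi-step methods for this class of operators. The failure of convergence does not extend to them, but none of them matches the averaged iterate. Under a linear error bound, a primal QP method attains the optimal exponent, so projections do not improve it.

We have not closed the logarithmic gap, and we do not claim that the exponent $5/6$ in Corollary~\ref{cor:strong} is sharp. The lower bounds do not cover randomized methods, and we do not know whether randomization helps when the oracle is exact. It is also open whether a primal method can attain the exponent $1/3$ at every iterate without an error bound on the constraints.

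\end{document}
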